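# A Sharp Threshold for Detecting the Last Rank of a Large Reduced-Rank Matrix Integer-Valued Autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reduced-rank matrix integer-valued autoregressive (RRMINAR) model describes an $m\times n$ count series through two low-rank thinning matrices. Its ranks have been chosen by the $C_p$ criterion, without theory. We determine how well the left rank can be chosen as $m\to\infty$. We assume contractive dynamics, means bounded above and below, rank $o(m)$, at most one weak singular value, and a sample size $T$ that is at least a fixed power of $mn$. Let $\delta^2$ be the Pearson discrepancy per time step from the nearest model of lower rank. The separation $T\delta^2\ge(1-\varepsilon)m$ is too small for any selector to be uniformly consistent, whereas $T\delta^2\ge(1+\varepsilon)m$ suffices for a polynomial-time selector. The constant is thus the same for every pattern of cell means, although Poisson thinning makes the noise heteroskedastic and nonseparable. We also find the sharp constant for the smallest detectable singular value. Finally, in an example with equal means, $C_p$ based on exact least squares prefers a superfluous rank with limiting probability about $0.17$. With unequal means, it can miss signals that exceed the threshold by any constant factor.

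## 1 Introduction

Counts of crimes, infections or transactions are often recorded by location and category at once. Thinning operators keep autoregressions for such data integer-valued. They lead to the INAR model of Al-Osh and Alzaid (1987) and its multivariate generalization by Latour (1997).

For real-valued matrices, Chen, Xiao and Yang (2021) introduced a bilinear autoregression, and Xiao et al. (2022) added rank constraints. Xu, Yang and Zhu (2025) studied a matrix model for counts. Cui, Guo and Wang (2025) combined these ideas in the RRMINAR model. Their theory takes the ranks as known. In experiments they use Mallows' $C_p$, with success rates between $0.60$ and $0.95$ even at $T=5000$, and they leave the theory of rank selection open.

Rank selection in regression with homoskedastic noise was studied by Bunea, She and Wegkamp (2011) and Kargin (2015). In homoskedastic Gaussian models, sharp detection thresholds are known; see Onatski, Moreira and Hallin (2013), Perry et al. (2018) and Johnstone and Onatski (2020). In a count model the variances follow the means, and the Fisher information is in general not a Kronecker product. Rescaling rows and columns therefore does not reduce the problem to the homoskedastic one.

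The closest work concerns spiked matrices with a variance profile. Behne and Reeves (2022), Pak, Ko and Krzakala (2023) and Bandeira et al. (2024) treat block profiles, and De and Kunisky (2025) give lower bounds for general profiles. In these papers the magnitudes of the signal, or their distribution, are specified, and the threshold depends on the profile. A rank selector must instead cope with every signal.

Under the conditions listed in the abstract and made precise below, we prove three results.

1. Near every model whose left coefficient matrix has entries at least $(mn)^{-2}$, there are models of one higher rank, with $T\delta^2\ge(1-\varepsilon)m$, that no selector reliably distinguishes from it.
2. One polynomial-time selector succeeds whenever $T\delta^2\ge(1+\varepsilon)m$, with all three parameter matrices unknown. It is also sharp when the signal is measured by its singular value.
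3. The $C_p$ criterion does not attain this limit, and it need not be consistent.

The first two results rest on a minimax theorem for Gaussian matrices. To our knowledge, that theorem is new even for independent entries with unequal variances.

Section 2 gives the model and its information structure. Section 3 describes the selector, and Section 4 states the bounds. Section 5 treats $C_p$, and Section 6 concludes. Proofs are in the Appendix.

*Notation.* We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\sigma_j$ for the $j$th singular value, and $D_a=\operatorname{diag}(a)$. Operators on matrices are identified with matrices acting on their vectorizations, and $\|H\|_{\mathcal K}^2=\langle H,\mathcal KH\rangle$. Put $p=mn$. The letter $c$ denotes absolute constants, and $\kappa$ denotes constants that depend only on the fixed numbers $L$ and $\varepsilon$. Both may change between occurrences.

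## 2 Reduced-rank matrix integer-valued autoregressive model

### 2.1 Definition and model

**Definition 2.1.** Let $A\in\mathbb R_{\ge0}^{m\times m}$, $B\in\mathbb R_{\ge0}^{n\times n}$ and $C\in\mathbb R_{\ge0}^{m\times n}$. In the model
$$X_t=A\circledast X_{t-1}\circledast B^\top+E_t,$$
each unit in cell $(h,l)$ produces a Poisson$(A_{ih}B_{jl})$ number of units in cell $(i,j)$ at the next step. The innovation $E_{t,ij}$ is Poisson$(C_{ij})$, and all these variables are independent.

Given the past, the entries of $X_t$ are thus independent Poisson variables with mean matrix $\lambda_t=AX_{t-1}B^\top+C$. We observe a stationary stretch $X_0,\dots,X_T$. Write
$$\theta=(A,B,C),\quad \Phi=B\otimes A,\quad \mu=\mathbb EX_t,\quad x_t=\operatorname{vec}X_t,\quad \Delta_t=X_t-\lambda_t .$$
We study the rank of $A$ and fix the scale by $\|B\|_F=1$. Transposition gives the corresponding results for $B$.

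**Definition 2.2.** For $L\ge2$ and $k\ge1$, the class $\Theta_k(L)$ consists of the parameters with
$$\|A\|_2\|B\|_2\le1-\frac1L,\qquad \frac1L\le C_{ij}\le\mu_{ij}\le L,\qquad \sigma_k(A)\ge\frac1{Lp},\qquad \operatorname{rank}A\le k+1 .$$

The task is to decide whether the rank is $k$ or $k+1$. The rank of $B$ is unrestricted.

### 2.2 Strength of the last rank

For each cell define a $p\times p$ matrix $K_{ij}$ by
$$z^\top K_{ij}z=\min_{s\in\mathbb R}\mathbb E\frac{(z^\top x_{t-1}-s)^2}{\lambda_{t,ij}} .$$
Let $\mathcal K$ apply $K_{ij}$ to the row of a $p\times p$ matrix indexed by cell $(i,j)$. This is the Fisher information for $\Phi$ when $C$ is unknown.

Let $\mathcal M_k=\{B'\otimes A':\operatorname{rank}A'\le k\}$, where the factors are real, and put
$$\delta^2(\theta)=\min_{\Phi'\in\mathcal M_k}\|\Phi-\Phi'\|_{\mathcal K}^2=\min_{\lambda'}\sum_{i,j}\mathbb E\frac{(\lambda_{t,ij}-\lambda'_{t,ij})^2}{\lambda_{t,ij}} .$$
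The second minimum is over all predictors $\lambda_t'=A'X_{t-1}B'^\top+C'$ with $\operatorname{rank}A'\le k$. So $\delta^2$ is the Pearson lack of fit caused by omitting the last rank.

Define an operator $\mathcal I$ on $\mathbb R^{m\times m}$ by $\langle H,\mathcal IH\rangle=\|B\otimes H\|_{\mathcal K}^2$. Arrange its diagonal as an $m\times m$ matrix $W$, and let $\mathcal W$ denote entrywise multiplication by $W$. Put
$$\omega(W)=\min\{m\|D_aWD_b\|_2:\ a,b\text{ probability vectors}\}.$$

**Definition 2.3.** The two strengths of the last rank are
$$\tau_1(\theta)=\frac{T\delta^2(\theta)}m,\qquad \tau_2(\theta)=\frac{T\,\omega(W)\,\sigma_{k+1}^2(A)}m .$$

The number $\sigma_{k+1}(A)$ is the Frobenius distance from $\Phi$ to $\mathcal M_k$. Hence $\tau_2$ corresponds to the loss used by Cui, Guo and Wang.

### 2.3 Probabilistic properties

Let $A_0$ be a best rank-$k$ approximation of $A$. Put $\mathcal N=\{S:A_0^\top S=0,\ SA_0^\top=0\}$, and let $\Pi$ be the orthogonal projection onto $\mathcal N^\perp$. The tangent space of $\mathcal M_k$ at $\Phi_0=B\otimes A_0$ is
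$$\mathcal T=(B\otimes\mathcal N^\perp)\oplus(B^\perp\otimes A_0),\tag{2.1}$$
where $B^\perp$ is the Frobenius complement of $B$. This space is orthogonal to $B\otimes\mathcal N$. Define
$$\langle H,\mathcal JH\rangle=\min_{D\in\mathcal T}\|B\otimes H-D\|_{\mathcal K}^2,\qquad \mathcal H=\mathcal J+\Pi .$$

**Proposition 2.1.** *On $\Theta_k(L)$, the spectra of $\mathcal K$, $\mathcal I$ and $\mathcal H$ lie in $[1/\kappa,\kappa]$. Each of $\mathcal I$, $\mathcal J$ and $\mathcal H$ is within Frobenius distance $\kappa\sqrt{mk}$ of $\mathcal W$.*

The proof is in Section A.1.

## 3 Methodology

### 3.1 Reduction to a residual matrix

Regress $x_t$ on $(1,x_{t-1})$ by ordinary least squares. Raise negative slopes to $0$, and raise intercepts below $1/L$ to $1/L$. Then refit each cell, using the reciprocals of its fitted means as weights. Let $\hat\Phi$ be the resulting slope matrix, and let $\hat{\mathcal K}$ be the sample version of $\mathcal K$ with these weights.

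Let $\hat B\otimes\hat A$, with $\|\hat B\|_F=1$, be the Kronecker product nearest to $\hat\Phi$ in Frobenius norm. It is obtained from one singular value decomposition. Define $\hat A_0,\hat\Phi_0,\hat{\mathcal N},\hat\Pi,\hat{\mathcal T},\hat{\mathcal H}$ by substitution. Let $Y_0$ be the $Y$-component of the solution of
$$\min_{Y\in\hat{\mathcal N},\,D\in\hat{\mathcal T}}\big\|\sqrt T(\hat\Phi-\hat\Phi_0)-\hat B\otimes Y-D\big\|_{\hat{\mathcal K}} .\tag{3.1}$$
Set $\hat Y=Y_0+\hat\Pi Z$, where $Z$ is an independent standard Gaussian matrix.

### 3.2 Weighted spectral scan

The scan takes a matrix $Y$ and a positive definite operator $\mathcal H$. Here $W$ denotes the diagonal of $\mathcal H$, and $\mathcal E$ its off-diagonal part. The tuning constants are an integer $r$ and numbers $\eta,\gamma>0$.

Choose $r$ columns of $W$, allowing repetition. Group the rows whose entries in these columns agree after rounding down to multiples of $1/r$. Group the columns in the same way, using $r$ chosen rows. Consider the pairs of vectors $(\alpha,\beta)$ that are constant on the row groups and column groups, respectively, and have entries in $\{1/r,2/r,\dots,r\}$. Let $\mathcal F_r(W)$ collect these pairs over all choices. For bounded $W$, it has $O(m^{2r})$ members.

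For a square matrix $G$, write $G^\sharp=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}$. For a centered Gaussian matrix $N$, put $\mathcal S(Z)=\mathbb E(N^\sharp ZN^\sharp)$. Let $\Lambda$ be the operator norm of $Q\mapsto\mathbb E(NQN^\top)$ on the symmetric matrices with the Frobenius norm. Define
$$F_N(G)=\lambda_{\max}\big(G^\sharp-\Lambda^{-1/2}\mathcal S(I)\big)-\Lambda^{1/2}.\tag{3.2}$$

Let $G_{\alpha\beta}=m^{-1/2}D_\alpha^{1/2}(\mathcal HY)D_\beta^{1/2}$, and let $N_{\alpha\beta}$ have the law of $G_{\alpha\beta}$ when $Y\sim N(0,\mathcal H^{-1})$. The scan rejects if
$$\|\mathcal EY\|_F^2-\operatorname{tr}(\mathcal E\mathcal H^{-1}\mathcal E)>\eta^3m\qquad\text{or}\qquad\max_{(\alpha,\beta)\in\mathcal F_r(W)}F_{N_{\alpha\beta}}(G_{\alpha\beta})>\gamma .\tag{3.3}$$

**Algorithm 1.**

1. Compute $\hat A$. If $\sqrt T\sigma_{k+1}(\hat A)>p^2$, return $k+1$.
2. Compute $\hat Y$ and $\hat{\mathcal H}$. Add independent $N(0,m^{-12})$ noise to their entries, keeping $\hat{\mathcal H}$ symmetric.
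3. Apply (3.3). Return $k+1$ if it rejects, and $k$ otherwise.

If a step is undefined, or if the spectrum of the perturbed operator lies outside $[1/(2\kappa),2\kappa]$ with $\kappa$ from Proposition 2.1, return $k$.

**Remark 1.** The correction in (3.2) is of the kind proposed by Pak, Ko and Krzakala (2023) and analyzed by Bandeira et al. (2024). The new ingredient is a polynomial-size family of weights that serves every signal. We count arithmetic operations, Gaussian draws and eigendecompositions. The exponent in the running time depends on $L$ and $\varepsilon$ and is large, so the role of the algorithm is to show that the lower bound can be attained.

## 4 Theory

Fix $L$ and $\varepsilon\in(0,1)$, and let $m\to\infty$. We begin with the Gaussian problem.

**Theorem 4.1.** *Let $\mathcal H$ be a known self-adjoint operator on $\mathbb R^{m\times m}$ with spectrum in $[1/L,L]$. Let $W$ be its diagonal, and suppose that its off-diagonal part has Frobenius norm $o(m)$. Observe $Y\sim N(S,\mathcal H^{-1})$, and put*
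$$\tau_1(S)=\langle S,\mathcal HS\rangle/m,\qquad \tau_2(S)=\omega(W)\|S\|_F^2/m .$$

*(i) Let $j\in\{1,2\}$. For every test of $S=0$ against the rank-one matrices with $\tau_j(S)\ge1-\varepsilon$, the sum of the size and the maximal type II error has lower limit at least $1/\kappa$.*

*(ii) There are $r,\eta,\gamma$, depending only on $L$ and $\varepsilon$, such that (3.3) has size tending to zero and power tending to one, uniformly over rank-one $S$ with $\max\{\tau_1(S),\tau_2(S)\}\ge1+\varepsilon$.*

For the count model, $n\ge1$, $k\ge1$ and $T$ may depend on $m$, subject to
$$k=o(m),\qquad T\ge(mn)^{c_0},\tag{4.1}$$
where $c_0$ is a sufficiently large absolute constant.

**Theorem 4.2 (lower bound).** *Assume (4.1). Let $\theta_0\in\Theta_k(L)$ be any sequence of parameters whose left coefficient matrix has rank $k$ and all entries at least $p^{-2}$. Let $j\in\{1,2\}$. Every selector $\hat k$, even one that depends on $\theta_0$, satisfies*
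$$\liminf_{m\to\infty}\Big\{\mathbb P_{\theta_0}(\hat k\ne k)+\sup_{\theta\in\Theta_k(2L):\ \tau_j(\theta)\ge1-\varepsilon}\mathbb P_\theta(\hat k\ne k+1)\Big\}\ge\frac1\kappa .$$

**Theorem 4.3 (attainment).** *Assume (4.1). With tuning constants depending only on $L$ and $\varepsilon$, Algorithm 1 runs in polynomial time and returns $\operatorname{rank}A$ with probability tending to one. The convergence is uniform over the $\theta\in\Theta_k(L)$ that satisfy either $\operatorname{rank}A=k$ or $\max\{\tau_1(\theta),\tau_2(\theta)\}\ge1+\varepsilon$.*

**Corollary 4.1.** *Let $\bar k=o(m)$ and $T\ge p^{c_0}$. There is a polynomial-time selector, which is not given $k$, for which the conclusion of Theorem 4.3 holds uniformly over $1\le k\le\bar k$.*

The proofs are in Sections A.2–A.4.

**Remark 2.** The reason for the universal constant is as follows. Consider a rank-one signal with squared entries $a_ib_h$ and random signs. Its detectability is governed by $\|D_aWD_b\|_2$, while its strength is $a^\top Wb/m$. The first quantity is at least the second, with equality when all row and column sums of $D_aWD_b$ agree. Sinkhorn's theorem provides such $a$ and $b$ for every positive $W$. Landa, Zhang and Kluger (2022) apply Sinkhorn scaling to the variances of a count matrix in order to estimate its rank. Here it is applied to the information, and it identifies the hardest signals.

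## 5 The $C_p$ criterion

Take $n=2$, fix $\nu>0$, and let
$$A=\frac1{2m}\mathbf 1\mathbf 1^\top,\qquad B=\operatorname{diag}(1,0),\qquad C=\big(\tfrac12\mathbf 1,\ \nu\mathbf 1\big).\tag{5.1}$$
The two columns have cell means $1$ and $\nu$.

Let $\mathrm{RSS}_k$ be the minimal residual sum of squares subject to $\operatorname{rank}A\le k$ and $\operatorname{rank}B\le1$. Let $\hat\sigma^2$ be the residual mean square, per scalar observation, of the bilinear fit without rank constraints. A second rank adds $2m-3$ parameters. Thus $C_p$ prefers rank two to rank one when
$$\mathrm{RSS}_1-\mathrm{RSS}_2>2(2m-3)\hat\sigma^2.\tag{5.2}$$
We analyze this single-sample criterion, rather than the average over three segments used in the experiments of Cui, Guo and Wang. Let $F_1$ be the Tracy–Widom distribution function for real matrices.

**Theorem 5.1.** *Let $m\to\infty$ and $T\ge p^{c_0}$.*

*(i) Under (5.1), the probability of (5.2) tends to $1$ if $\nu<1$, to $1-F_1(0)\approx0.17$ if $\nu=1$, and to $0$ if $\nu>1$.*

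*(ii) For every $R$ there are $L$ and rank-two models in $\Theta_1(L)$ with $\tau_1\ge R$ under which the probability of (5.2) tends to $0$.*

The proof is in Section A.5. The middle case arises because $A$ is square, which puts the penalty exactly at the edge of the noise spectrum. Nadler (2010) used the Tracy–Widom law to study overfitting by AIC in signal detection.

## 6 Conclusion

On the class studied here, the last rank of an RRMINAR model can be selected reliably once its total Pearson lack of fit exceeds $m$ by a fixed factor. No method can lower this constant, whatever the cell means are. The results require a long series and allow only one weak singular value. They do not determine the smallest possible $c_0$, or the threshold when several singular values are weak at once.

## A Appendix

Put $\rho=1-1/L$. A quantity is *negligible* if it is $O_{\mathbb P}(p^cT^{-1/c})$ for an absolute constant $c$, uniformly over the parameters considered. Only finitely many such bounds are used. We choose $c_0$ so large that all of them are $o_{\mathbb P}(m^{-10})$.

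### A.1 Proof of Proposition 2.1

*Spectra.* The $\Delta_t$ are martingale differences with uncorrelated entries of variance $\mu_{ij}$. Hence
$$\Gamma:=\operatorname{Cov}(x_t)=\sum_{s\ge0}\Phi^sD_{\operatorname{vec}\mu}(\Phi^s)^\top\preceq L^2I,$$
and $K_{ij}\preceq L^3I$.

For the lower bound, let $U=z^\top x_{t-1}-s$ with $\|z\|=1$. By Cauchy–Schwarz, $\mathbb E(U^2/\lambda_{t,ij})\ge(\mathbb E|U|)^2/L$. Replacing $E_{t-1}$ by an independent copy $E'$ gives $2\mathbb E|U|\ge\mathbb E|V|$, where $V=z^\top\operatorname{vec}(E_{t-1}-E')$. Since $\mathbb EV^2\ge2/L$ and $\mathbb EV^4\le\kappa$, Hölder's inequality gives $\mathbb E|V|\ge1/\kappa$.

This proves the claim for $\mathcal K$ and $\mathcal I$. The claim for $\mathcal H$ follows because $\mathcal J$ vanishes on $\mathcal N^\perp$ and $B\otimes\mathcal N$ is orthogonal to $\mathcal T$.

*Distance from $\mathcal I$ to $\mathcal W$.* Let $b_j^\top$ be the $j$th row of $B$. The operator $\mathcal I$ acts on row $i$ by $\sum_jF_{ij}$, where
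$$F_{ij}=\mathbb E(fyy^\top)-\frac{\mathbb E(fy)\mathbb E(fy)^\top}{\mathbb Ef},\qquad f=\frac1{\lambda_{t+1,ij}},\qquad y=(X_t-\mu)b_j .$$
Put $g=\Delta_tb_j$. The vector $y-g$ lies in the column space of $A$. Therefore $F_{ij}-\mathbb E(fgg^\top)$ has rank at most $2k+3$. Its spectral norm is at most $\kappa\|b_j\|^2$.

Given the past, the coordinates of $g$ are independent and centered. So the products $g_hg_{h'}$ with $h<h'$ are orthogonal, and
$$\mathbb E(g_h^2g_{h'}^2)\le\|b_j\|^4\max_{i',l}\mathbb E\lambda_{t,i'l}^2\le\kappa\|b_j\|^4 .$$
As $f\le L$, Bessel's inequality gives $\sum_{h\ne h'}\{\mathbb E(fg_hg_{h'})\}^2\le\kappa\|b_j\|^4$. The off-diagonal part of $\sum_jF_{ij}$ thus has Frobenius norm at most $\kappa\sqrt k\sum_j\|b_j\|^2=\kappa\sqrt k$. Summing squares over $i$ gives $\|\mathcal I-\mathcal W\|_F^2\le\kappa mk$.

*Distance from $\mathcal I$ to $\mathcal J$.* We have $0\preceq\mathcal I-\mathcal J\preceq\kappa I$ and
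$$\operatorname{tr}(\mathcal I-\mathcal J)\le\kappa\sum_D\sum_{i,h}\langle B\otimes e_ie_h^\top,\mathcal KD\rangle^2,$$
where $D$ runs over an orthonormal basis adapted to (2.1). The first summand of (2.1) has dimension at most $2mk$ and contributes at most $\kappa mk$. Let $a_i^\top$ be the rows of $A_0$. The second summand contributes at most
$$\frac\kappa{\|A_0\|_F^2}\sum_{i,j,h,l}\{(b_j\otimes e_h)^\top K_{ij}(e_l\otimes a_i)\}^2\le\frac\kappa{\|A_0\|_F^2}\sum_{i,j,h}\|b_j\|^2\|a_i\|^2=\kappa m .$$
Hence $\|\mathcal I-\mathcal J\|_F^2\le\kappa mk$. Finally, $\|\Pi\|_F^2\le2mk$. ∎

### A.2 Proof of Theorem 4.1

We need two lemmas, proved in Sections A.6 and A.7. For nonnegative vectors $f$ and $g$, write $[f,g]_W=\|D_f^{1/2}WD_g^{1/2}\|_2$ and $|f|=\sum_if_i$. Products of vectors inside brackets are entrywise. If the entries of $W$ lie in $[1/L,L]$, then
$$L^{-1}\sqrt{|f||g|}\le[f,g]_W\le L\sqrt{|f||g|}.\tag{A.1}$$

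**Lemma A.1.** *Given $L$ and $\varepsilon$, there is an integer $r$ with the following property. For every $W\in[1/L,L]^{m\times m}$ and all probability vectors $x,y$, some $(\alpha,\beta)\in\mathcal F_r(W)$ satisfies*
$$[\alpha x,\beta y]_W^2\ge(1-\varepsilon)\max\{x^\top Wy,\ \omega(W)\}\,\frac{\|D_\alpha WD_\beta\|_2}m .$$

**Lemma A.2.** *Let $N$ be a centered Gaussian $m\times m$ matrix whose covariance has spectrum in $[1/(Lm),L/m]$. There is $\gamma=\gamma(L,\varepsilon)>0$ such that, for large $m$,*
$$\mathbb P\{F_N(N)>\gamma\}\le e^{-m/\kappa},$$
*and $\mathbb P\{F_N(M+N)\le\gamma\}\le e^{-m/\kappa}$ whenever $\|M\|_2^2\ge(1+\varepsilon)\Lambda$.*

We also record a property of $\omega$. By (A.1), $1/L\le\omega\le L$, and minimizers $a,b$ satisfy $m\|a\|\|b\|\le L^2$. Hence $m\|a\|^2\le L^4$, and likewise for $b$. Deleting the entries above $R/m$ thus removes mass at most $L^4/R$. Use these truncated vectors as competitors for another profile $W'$ with entries in $[1/L,L]$, and then exchange the two profiles. This gives
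$$\|W-W'\|_F=o(m)\quad\Longrightarrow\quad\omega(W)-\omega(W')\to0.\tag{A.2}$$

*Proof of (i).* We use the conditional second moment method, as in Perry et al. (2018). Put $\tau=1-\varepsilon/2$. We choose nonnegative vectors $a,b$ with
$$a_ib_h\le\kappa/m,\qquad\|D_aWD_b\|_2\le\tau .$$

For $j=1$, Sinkhorn's (1964) theorem makes $D_aWD_b/\tau$ doubly stochastic. Since $a_i=\tau/(Wb)_i$, the entries of $a$ differ by a factor of at most $L^2$, and the same holds for $b$. Both bounds follow, and $a^\top Wb=\tau m$.

For $j=2$, multiply each of the truncated minimizers by $\sqrt{\tau m/\omega}$. Both bounds hold, and $\omega|a||b|\ge(1-3\varepsilon/4)m$ if $R$ is large.

Let $S_{ih}=\sqrt{a_ib_h}\,\xi_i\zeta_h$, with independent uniform signs $\xi_i,\zeta_h$. The entries of $S$ are uncorrelated. Thus every operator $\mathcal R$ satisfies
$$\mathbb E\|\mathcal RS\|_F^2\le\kappa\|\mathcal R\|_F^2/m.\tag{A.3}$$
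In particular, $\|\mathcal ES\|_F=o(\sqrt m)$ uniformly on an event $\Omega$ of probability $1-o(1)$. On $\Omega$ we have $\tau_j(S)\ge1-\varepsilon$ for large $m$.

Take as prior the law of $S$ given $\Omega$, and let $\ell$ be the likelihood ratio of the mixture to the null. If $S'$ is an independent unconditioned copy of $S$, then
$$\mathbb E_0\ell^2\le\mathbb P(\Omega)^{-2}\,\mathbb E\big[\mathbf 1_\Omega(S)\exp\langle S',\mathcal HS\rangle\big].$$
Here $\langle S',\mathcal HS\rangle=\xi'^\top M\zeta'$, with
$$M=D_\xi D_aWD_bD_\zeta+D_a^{1/2}(\mathcal ES)D_b^{1/2}.$$
On $\Omega$ we have $\|M\|_2\le\tau+o(1)$ and $\|M\|_F\le\kappa$. Applying $\cosh s\le e^{s^2/2}$ twice replaces the signs by Gaussian variables, so
$$\mathbb E_{\xi',\zeta'}e^{\xi'^\top M\zeta'}\le\det(I-M^\top M)^{-1/2}\le\exp\frac{\|M\|_F^2}{2(1-\|M\|_2^2)}\le\kappa .$$
By Cauchy–Schwarz and Hölder's inequality, the sum of the errors is at least
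$$\mathbb E_0\min(1,\ell)\ge\tfrac12(\mathbb E_0\sqrt\ell)^2\ge\frac1{2\,\mathbb E_0\ell^2}\ge\frac1\kappa.\tag{A.4}$$

*Proof of (ii).* Take $r$ from Lemma A.1 with $\varepsilon/8$ in place of $\varepsilon$, and then take $\eta$ sufficiently small.

The first statistic in (3.3) has mean $\|\mathcal ES\|_F^2$ and variance at most $\kappa(\|\mathcal E\|_F^2+\|\mathcal ES\|_F^2)$. Its size therefore tends to zero. Every alternative has $\|S\|_F^2\ge m/L$. So, for $\eta<1/(2L)$, this statistic detects all alternatives with $\|\mathcal ES\|_F\ge\eta\|S\|_F$.

Lemma A.2 applies to each $N_{\alpha\beta}$, with $Lr^2$ and $\varepsilon/2$ in place of $L$ and $\varepsilon$. This fixes $\gamma$. A union bound over $\mathcal F_r(W)$ shows that the second statistic has size tending to zero.

The matrix of $Q\mapsto\mathbb E(NQN^\top)$ is a rearrangement of the covariance of $N$. For $N=N_{\alpha\beta}$, the off-diagonal covariances contribute $o(1)$ in Frobenius norm. The variances map the diagonal $d$ of $Q$ to the diagonal matrix with entries $m^{-1}D_\alpha WD_\beta d$. Hence
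$$\Lambda=\|D_\alpha WD_\beta\|_2/m+o(1).$$

Now let $S=\sqrt{\vartheta m}\,uv^\top$, with unit vectors $u,v$, be an alternative with $\|\mathcal ES\|_F<\eta\|S\|_F$. Put $x_i=u_i^2$, $y_h=v_h^2$ and $q=\max\{x^\top Wy,\omega\}$. Then $\vartheta(q+\eta)\ge1+\varepsilon$. For the pair given by Lemma A.1, the mean $M$ of $G_{\alpha\beta}$ satisfies
$$\|M\|_2\ge\sqrt\vartheta\,\big([\alpha x,\beta y]_W-r\eta\big).$$
We have $[\alpha x,\beta y]_W\ge1/(rL)$ and $q\ge1/L$. For small $\eta$ and large $m$, it follows that $\|M\|_2^2\ge(1+\varepsilon/2)\Lambda$. Lemma A.2 completes the proof. ∎

### A.3 Proof of Theorem 4.2

Two further lemmas are proved in Sections A.8 and A.9.

**Lemma A.3.** *On $\Theta_k(L)$, we have $(\mathbb E\|x_t\|^q)^{1/q}=O(p)$ for each fixed $q$. Let $f_t=f(x_{t-1},x_t)$ have dimension at most $p^c$ and norm at most $\kappa(p+\|x_{t-1}\|+\|x_t\|)^c$.*

*(i) $T^{-1}\sum_tf_t-\mathbb Ef_1$ is negligible.*

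*(ii) If the $f_t$ are martingale differences, then $T^{-1/2}\sum_tf_t$ can be coupled with an $N(0,\operatorname{Cov}f_1)$ vector so that the difference is negligible.*

*(iii) Changing $\theta$ within the class by $O(p^cT^{-1/2})$ changes $\mathbb Ef_1$ negligibly. It also changes the law of $(x_0,x_1)$ negligibly in total variation.*

**Lemma A.4.** *Let $s\le1/(4Lp)$. Within distance $s$ of $\Phi_0$, every point of either of the sets $\mathcal M_k$ and $\Phi_0+\mathcal T$ is within $\kappa ps^2$ of the other set. The same holds for $\mathcal M_{k+1}$ and*
$$\Phi_0+\mathcal T+\{B\otimes S:S\in\mathcal N,\ \operatorname{rank}S\le1\}.$$

Write $\theta_0=(A_0,B,C_0)$, and evaluate all operators and expectations at $\theta_0$. Use the prior of Section A.2 with $\mathcal I$ in place of $\mathcal H$ and $\varepsilon/2$ in place of $\varepsilon$. By (A.3) and Proposition 2.1, we may also require on $\Omega$ that $\|(\mathcal J-\mathcal W)S\|_F$ and $\|\Pi S\|_F$ be $o(\sqrt m)$. Define
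$$\theta_S=\Big(A_0+\frac S{\sqrt T},\ B,\ C_0-\frac{C_S}{\sqrt T}\Big),\qquad (C_S)_{ij}=\frac{\mathbb E\{(SX_{t-1}B^\top)_{ij}/\lambda_{t,ij}\}}{\mathbb E(1/\lambda_{t,ij})}.$$
The perturbation is $O(p^cT^{-1/2})$, and the entries of $A_0$ are at least $p^{-2}$. So $\theta_S\in\Theta_k(2L)$ for large $m$.

By Lemma A.3(iii) and the lower bound on the conditional means, $\mathcal K$ changes negligibly. Lemma A.4 then gives
$$T\delta^2(\theta_S)=\langle S,\mathcal JS\rangle+o(1),\qquad T\sigma_{k+1}^2\Big(A_0+\frac S{\sqrt T}\Big)=\|S-\Pi S\|_F^2+o(1).$$
Together with (A.2), this shows that $\tau_j(\theta_S)\ge1-\varepsilon$ on $\Omega$ for large $m$.

By Lemma A.3(iii), we may give $X_0$ its null law under every $\theta_S$, at a cost of $o(1)$ in total variation. Put $h_t=SX_{t-1}B^\top-C_S$. The log likelihood ratio is then
$$\sum_{t,i,j}\Big\{X_{t,ij}\log\Big(1+\frac{h_{t,ij}}{\lambda_{t,ij}\sqrt T}\Big)-\frac{h_{t,ij}}{\sqrt T}\Big\}.$$
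Since $\max_t\|x_t\|=O_{\mathbb P}(pT^{1/4})$, we may expand each logarithm to second order with a cubic remainder. By Lemma A.3(i), the sum equals $\langle S,G_T\rangle-\frac12\langle S,\mathcal IS\rangle$ up to an error that is negligible uniformly in $S$, where
$$\langle S,G_T\rangle=T^{-1/2}\sum_{t,i,j}\Delta_{t,ij}h_{t,ij}/\lambda_{t,ij}.$$
The matrix $G_T$ is a normalized martingale with covariance $\mathcal I$. By Lemma A.3(ii), it may be replaced by an $N(0,\mathcal I)$ matrix. The mixture likelihood ratio is therefore $e^{o_{\mathbb P}(1)}\ell$, and (A.4) proves the theorem. ∎

### A.4 Proofs of Theorem 4.3 and Corollary 4.1

*The weighted fit.* The population Gram matrices of $(1,x_{t-1})$, weighted or not, have inverses of norm $O(p^c)$ by Section A.1. By Lemma A.3, the ordinary least squares coefficients have error $O_{\mathbb P}(p^cT^{-1/2})$. Clipping does not increase this error. The fitted means $\tilde\lambda\ge1/L$ satisfy
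$$\frac1{\tilde\lambda}-\frac1\lambda=-\frac{\tilde\lambda-\lambda}{\lambda^2}+\frac{(\tilde\lambda-\lambda)^2}{\lambda^2\tilde\lambda}.$$
Insert this into the weighted score, normalized by $T^{-1/2}$. The first term gives the coefficient error times a normalized martingale. The second gives $O_{\mathbb P}(p^cT^{-1/2})$. Both are negligible, and so is the change in the weighted Gram matrices. Scores of different cells are uncorrelated. Hence, up to negligible errors,
$$\hat{\mathcal K}=\mathcal K,\qquad\sqrt T(\hat\Phi-\Phi)=\Xi,\qquad\Xi\sim N(0,\mathcal K^{-1}).\tag{A.5}$$

*Step 1.* If $\|B'\|_F=1$ and $\langle B,B'\rangle\ge0$, projection onto $B'$ gives
$$\max\{\|A'-A\|_F,\ \|A\|_F\|B'-B\|_F\}\le2\|B'\otimes A'-B\otimes A\|_F.\tag{A.6}$$
The law of the output does not depend on the common sign of $\hat A$ and $\hat B$, so assume $\langle B,\hat B\rangle\ge0$. Then $\sqrt T\|\hat A-A\|_F=O_{\mathbb P}(p)$.

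Put $S=\sqrt T(A-A_0)\in\mathcal N$. With probability tending to one, Step 1 does not stop if $S=0$, and it stops if $\|S\|_F>p^3$. Stopping is correct whenever $S\ne0$. It remains to study the scan when $\|S\|_F\le p^3$.

*The residual matrix.* Now $\hat A_0-A_0$ and $\hat B-B$ are $O_{\mathbb P}(p^cT^{-1/2})$. By (A.5) and Lemma A.4,
$$\sqrt T(\hat\Phi-\hat\Phi_0)=B\otimes S+\Xi+D$$
up to a negligible error, for some $D\in\mathcal T$ of norm $O_{\mathbb P}(p^c)$. Since $\sigma_k(A_0)\ge1/(Lp)$, the projections onto $\hat{\mathcal N}$ and $\hat{\mathcal T}$ differ negligibly from those onto $\mathcal N$ and $\mathcal T$. As $\mathcal K$ is well conditioned, we may replace the design and the norm in (3.1) by their true values.

The resulting generalized least squares coefficient is Gaussian on $\mathcal N$, with mean $S$ and precision $\mathcal J$. Thus $(\hat Y,\hat{\mathcal H})$ is within $o_{\mathbb P}(m^{-10})$ of $(Y,\mathcal H)$, where $Y\sim N(S,\mathcal H^{-1})$.

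*Steps 2 and 3.* The added noise has standard deviation $m^{-6}$. After it is added, the laws of the two pairs are at total variation distance $o(1)$. In the second pair, the perturbed operator $\tilde{\mathcal H}$ is independent of the perturbed matrix, and $\|\tilde{\mathcal H}-\mathcal H\|_F=O_{\mathbb P}(m^{-4})$. Given $\tilde{\mathcal H}$, the law of the perturbed matrix is therefore within $o_{\mathbb P}(1)$ of $N(S,\tilde{\mathcal H}^{-1})$ in total variation.

By Proposition 2.1 and $k=o(m)$, the operator $\tilde{\mathcal H}$ meets the conditions of Theorem 4.1, with a larger $L$. By Lemma A.4 and (A.2), the strengths in that theorem equal $(1+o(1))\tau_j(\theta)+o(1)$. Part (ii), with $\varepsilon/2$, proves Theorem 4.3.

For the corollary, let $\tilde k$ count the singular values of $\hat A$ that are at least $1/(2Lp)$. Run Algorithm 1 with $\tilde k$ and $4L$. With probability tending to one, either $\tilde k=k$, or $\tilde k=k+1$ and $\sigma_{k+1}(A)\ge1/(4Lp)$. In the latter case, $\theta\in\Theta_{k+1}(4L)$ and $\operatorname{rank}A=k+1$. Theorem 4.3 applies to each of these at most two runs. ∎

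### A.5 Proof of Theorem 5.1

(i) Let $\tilde\Phi$ be the ordinary least squares slope, and $\hat\Gamma$ the sample covariance of $x_{t-1}$. After minimizing over the intercept,
$$\mathrm{RSS}(\Phi')=\mathrm{RSS}(\tilde\Phi)+T\|(\Phi'-\tilde\Phi)\hat\Gamma^{1/2}\|_F^2 .$$
By Lemma A.3, $\hat\Gamma-\Gamma$ and $\hat\sigma^2-(1+\nu)/2$ are negligible. Here
$$\Gamma=\operatorname{diag}\big(I+\mathbf 1\mathbf 1^\top/(3m),\ \nu I\big).$$

Lemma A.4 remains valid under $\operatorname{rank}B'\le1$ if the direction $e_2e_2^\top\otimes A$ is removed from $\mathcal T$. Indeed, the constraint $B'_{22}=B'_{21}B'_{12}/B'_{11}$ is of second order. For $S\in\mathcal N$ we have $(B\otimes S)\Gamma=B\otimes S$. So $B\otimes\mathcal N$ is orthogonal to $\mathcal T$ in the least squares norm as well.

Put $P=I-\mathbf 1\mathbf 1^\top/m$. Up to a negligible error, it follows that
$$\mathrm{RSS}_1-\mathrm{RSS}_2=\sigma_1^2(U),\qquad U=T^{-1/2}\sum_tP\Delta_te_1(X_{t-1}e_1)^\top P .$$

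Let $\bar x$ be the average of the entries of $X_{t-1}e_1$. Each entry of $\Delta_te_1$ has conditional variance $(1+\bar x)/2$. Given $\bar x$, the vector $X_{t-1}e_1$ is multinomial with covariance $\bar xP$. The covariance of $U$ is therefore
$$\mathbb E\{\bar x(1+\bar x)/2\}\,P\otimes P=\Big(1+\frac2{3m}\Big)P\otimes P .$$
By Lemma A.3(ii), $\mathrm{RSS}_1-\mathrm{RSS}_2=\sigma_1^2(Z)+O_{\mathbb P}(1)$, where $Z$ is a standard Gaussian square matrix of order $m-1$. Johnstone's (2001) theorem gives
$$\frac{\sigma_1^2(Z)-4m}{2^{4/3}m^{1/3}}\Rightarrow F_1 .$$
The right side of (5.2) is $2(1+\nu)m+O_{\mathbb P}(1)$, which yields the three limits.

(ii) Add $\sqrt{\vartheta m/T}\,uv^\top$ to $A$, where $u$ and $v$ are unit vectors orthogonal to $\mathbf 1$. The means do not change, and the entries of $A$ remain positive for large $m$.

The second column is independent of the first, so by Jensen's inequality it cannot improve the predictor of the first. Hence $\delta^2$ equals its value for the first column alone. Proposition 2.1 with $n=1$ and $L=2$ gives $\tau_1\ge\vartheta/c$. Choose $\vartheta\ge cR$.

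By Lemma A.3(iii), the expansion in (i) still holds, with $\sqrt{\vartheta m}\,uv^\top$ added to $U$. Thus
$$\mathrm{RSS}_1-\mathrm{RSS}_2\le(\sqrt\vartheta+2+o_{\mathbb P}(1))^2m .$$
It suffices to choose $\nu$ with $2(1+\nu)>(\sqrt\vartheta+2)^2$, and $L=\max(2,\nu)$. ∎

### A.6 Proof of Lemma A.1

Let $\pi$ be the uniform probability vector. Regard $W$ as the kernel of an operator from $L^2((y+\pi)/2)$ to $L^2((x+\pi)/2)$. Then $WW^*$ is the average of $w_h\otimes w_h$, where $w_h$ is column $h$ and $h$ has law $(y+\pi)/2$.

We sample columns as in Frieze, Kannan and Vempala (2004). The average of $r$ independent terms has mean squared Hilbert–Schmidt error at most $L^4/r$. So some $r$ columns give error at most $L^2/\sqrt r$. Let $P_1$ be conditional expectation with respect to the row groups that these columns define. It moves each chosen column by at most $1/r$. Hence
$$\|(I-P_1)W\|^2\le L^2r^{-1/2}+r^{-2}.$$
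Construct $P_2$ for the columns in the same way. The kernel $\bar W$ of $P_1WP_2$ is constant on blocks, and
$$[x+\pi,\ y+\pi]_{W-\bar W}\le\zeta:=6Lr^{-1/4}.\tag{A.7}$$

Fix a large $R\ge L^{16}$. Call a row group $g$ *heavy* if $x(g)>R\pi(g)$, and define heavy column groups from $y$ in the same way. The heavy rows have total $\pi$-mass at most $1/R$. Write
$$q=\max\{x^\top Wy,\omega\},\qquad s=[\alpha x,\beta y]_W,\qquad v=[\alpha^2\pi,\beta^2\pi]_W=\|D_\alpha WD_\beta\|_2/m .$$
Note that $1/L\le q\le L$.

*Case 1: the heavy rows have $x$-mass at least $R^{-1/4}$.* Let $\alpha$ be their indicator, and let $\beta=\mathbf 1$. By (A.1), $s^2\ge L^{-2}R^{-1/4}$ and $v\le LR^{-1/2}$. So $s^2\ge Lv\ge qv$. The same argument applies if the heavy columns have $y$-mass at least $R^{-1/4}$.

*Case 2: both masses are smaller.* Put $\alpha=0$ on heavy groups, and $\alpha=x(g)/\pi(g)$ on every other group $g$. Define $\beta$ likewise. The vectors $\alpha x$ and $\alpha^2\pi$ have the same group sums, and $[\cdot,\cdot]_{\bar W}$ depends only on group sums. Therefore
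$$[\alpha x,\beta y]_{\bar W}=[\alpha^2\pi,\beta^2\pi]_{\bar W}=:t .$$
By (A.7), both $s$ and $v$ are within $R^2\zeta$ of $t$.

Let $x'$ and $y'$ be $x$ and $y$ with the heavy groups set to zero. Testing against the unit vector $\sqrt\pi$ and using (A.7) gives
$$t\ge(\alpha\pi)^\top\bar W(\beta\pi)=x'^\top\bar Wy'\ge x^\top Wy-2LR^{-1/4}-\zeta .$$
The definition of $\omega$ gives $v\ge\omega\,|\alpha\pi||\beta\pi|\ge\omega(1-R^{-1/4})^2$. Taking first $R$ and then $r$ large, we obtain $s^2\ge(1-\varepsilon/2)qv$.

In both cases the weights are at most $R$, and $s$ is bounded below in terms of $L$ and $R$. Rounding the weights up to positive multiples of $1/r$ changes $s$ and $v$ by $O_{L,R}(r^{-1/2})$. For large $r$, the rounded pair lies in $\mathcal F_r(W)$ and satisfies the claim. ∎

### A.7 Proof of Lemma A.2

We use the two-sided concentration theorem of Bandeira et al. (2024), combined with the formula of Lehner (1999). Let $X=X_*+V$ be a real symmetric $d\times d$ matrix, with $X_*$ deterministic and $V$ centered Gaussian. Put $\sigma^2=\|\mathbb EV^2\|_2$, $v^2=\|\operatorname{Cov}(\operatorname{vec}V)\|_2$ and
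$$\lambda_*=\inf_{Z\succ0}\lambda_{\max}\{X_*+Z^{-1}+\mathbb E(VZV)\}.$$
Then, for all $t\ge0$,
$$\mathbb P\big\{|\lambda_{\max}(X)-\lambda_*|>c\sqrt{v\sigma}\,(\log d)^{3/4}+cvt\big\}\le e^{-t^2}.\tag{A.8}$$

For $Q\succeq0$, the covariance assumption gives
$$\frac{\operatorname{tr}Q}{Lm}I\preceq\mathbb E(NQN^\top)\preceq\frac{L\operatorname{tr}Q}mI,\tag{A.9}$$
and the same holds for $N^\top$. Thus $1/L\le\Lambda\le L$. After rescaling and enlarging $L$, we may assume $\Lambda=1$.

Apply (A.8) with $X_*=M^\sharp-\mathcal S(I)$ and $V=N^\sharp$. Here $\sigma\le\kappa$ and $v\le\kappa/\sqrt m$. For fixed $\gamma$ and large $m$, the statistic $F_N(M+N)$ is therefore within $\gamma$ of $\lambda_*-1$, except with exponentially small probability.

If $M=0$, the choice $Z=I$ gives $\lambda_*\le1$. It remains to show that $\lambda_*\ge1+3\gamma$ when $\|M\|_2^2\ge1+\varepsilon$ and $\gamma$ is small.

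The map $\mathcal S$ is self-adjoint and preserves positive semidefiniteness. Its restriction to block-diagonal symmetric matrices has norm one. Moreover, $|\langle H,\mathcal SH\rangle|\le\langle|H|,\mathcal S|H|\rangle$. So there is a nonzero block-diagonal $H\succeq0$ with $\mathcal S(H)=H$. By (A.9), we may normalize it so that $I/\kappa\preceq H\preceq I$.

Suppose that some $Z\succ0$ satisfies
$$M^\sharp+Z^{-1}+\mathcal S(Z-I)\preceq(1+3\gamma)I.\tag{A.10}$$
Take the inner product with $H$. Since $\langle H,M^\sharp\rangle=0$, we get
$$\langle H,\ Z+Z^{-1}-2I\rangle\le3\gamma\operatorname{tr}H .$$
Hence $\operatorname{tr}(Z+Z^{-1}-2I)\le\kappa\gamma m$.

For $z>0$ and $s=z+z^{-1}-2$, we have $|z-1|\le s+\sqrt s$. So the trace norm of $Z-I$ is at most $\kappa\sqrt\gamma\,m$. For unit vectors $x$ and $y$,
$$x^\top\mathcal S(yy^\top)x=\operatorname{Var}(x^\top N^\sharp y)\le\kappa/m .$$
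It follows that $\|\mathcal S(Z-I)\|_2\le\kappa\sqrt\gamma$. Now (A.10) gives $\|M\|_2\le1+3\gamma+\kappa\sqrt\gamma$, with $\kappa$ independent of $\gamma$. This is impossible for small $\gamma$. ∎

### A.8 Proof of Lemma A.3

Start the chain at zero, and let $M_t=(\mathbb E\|x_t\|^q)^{1/q}$ with $q\ge2$. Bounds on Poisson central moments give
$$M_t\le\rho M_{t-1}+L\sqrt p+O\big(\sqrt{p(1+M_{t-1})}\big).$$
So $M_t=O(p)$, and the bound passes to the stationary limit.

The expected number of descendants of $x_0$ after $h$ steps is $\mathbf 1^\top\Phi^h\operatorname{vec}\mu\le Lp\rho^h$. Replace $x_0$ and its descendants by an independent copy, keeping the later innovations and their descendants. This yields a stationary path that is independent of the original past. It agrees with the original path from time $h$ onward, except with probability $2Lp\rho^h$.

(i) By this coupling and Hölder's inequality, the lag-$h$ covariances of $f_t$ are $O(p^c\rho^{h/2})$. The average therefore has mean squared error $O(p^c/T)$.

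(ii) Split time into blocks of length $\lfloor T^{1/2}\rfloor$, separated by gaps of length $\lfloor T^{1/4}\rfloor$. By orthogonality, the omitted terms contribute $O_{\mathbb P}(p^cT^{-1/8})$. By the coupling, the blocks may be replaced by independent ones outside an event of vanishing probability. Burkholder's inequality shows that the third absolute moments of the block sums, each divided by $\sqrt T$, add up to $\beta=O(p^cT^{-1/4})$.

We now use Yurinskii's coupling (Pollard, 2002, Chapter 10). It applies to a sum of independent centered vectors in $\mathbb R^d$ whose third absolute moments add up to $\beta$. For every $s>0$, such a sum can be coupled to within $3s$ of a Gaussian vector with the same covariance, except with probability $cb(1+|\log b|/d)$, where $b=\beta d/s^3$. Take $s=p^cT^{-1/24}$. The covariance is $(1-O(T^{-1/4}))\operatorname{Cov}f_1$, and rescaling the Gaussian vector changes it negligibly.

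(iii) Run both chains from zero for $h=\lceil T^{1/4}\rceil$ steps. The Kullback–Leibler divergence between Poisson$(a)$ and Poisson$(b)$ is at most $(a-b)^2/b$. So the divergence between the two paths is $O(hp^c/T)$. The last two states of each chain are within $O(p\rho^h)$ of stationarity in total variation. Pinsker's inequality gives the claim about the laws. Cauchy–Schwarz and the moment bound give the claim about $\mathbb Ef_1$. ∎

### A.9 Proof of Lemma A.4

Let $B'\otimes A'$ be within distance $s$ of $\Phi_0$. By (A.6), we may normalize it so that $\|A'-A_0\|_F\le2s$ and $\|B'-B\|_F\le2Lps$. Then
$$B'\otimes A'-\Phi_0=B\otimes(A'-A_0)+(B'-B)\otimes A_0+O(ps^2).$$
In the singular bases of $A_0$, the leading $k\times k$ block $A'_{11}$ has inverse of norm at most $2Lp$, and
$$\operatorname{rank}A'=k+\operatorname{rank}\big(A'_{22}-A'_{21}(A'_{11})^{-1}A'_{12}\big).$$
The subtracted term is $O(ps^2)$, and $A'_{22}$ is the $\mathcal N$-component of $A'$. This proves one direction for both ranks.

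Conversely, write a point of the cone within distance $s$ of $\Phi_0$ as $\Phi_0+B\otimes H+H'\otimes A_0$, with $H'\perp B$. Then $\|H\|_F\le s$ and $\|H'\|_F\le Lps$. Take $B'=B+H'$ and $A'=A_0+H$, and add $A'_{21}(A'_{11})^{-1}A'_{12}$ to $A'_{22}$. The result has the required rank, and $B'\otimes A'$ is within $O(ps^2)$ of the given point. ∎
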